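# Comparisons of risk aversion from finitely many choices

Claude

*Autonomous unpublished manuscript*

Two expected utility maximizers rank finitely many consequences in the same known strict order, and finitely many of their choices are observed. It is shown that, with auxiliary consequences, the hypothesis that the first is more risk averse than the second can impose any restriction on their utility functions that is semialgebraic over the rationals. If the number of choices of the second is unrestricted, then testing the hypothesis takes polynomial time for one choice of the first, is NP-complete for two, and is complete for the existential theory of the reals for arbitrarily many.

## 1. Introduction

Peters and Wakker (1986) used their extension theorem for convex functions to characterize the relation 'more risk averse than' on arbitrary sets of consequences. One of their aims was to cover choices that involve only finitely many consequences. There the criterion is a short list of inequalities between the two utility functions. An observer, however, usually knows some choices and not the utility functions. One would like an equally simple criterion for the choices themselves.

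This paper shows how far such a criterion can go. Throughout, both decision makers maximize expected utility and have the same known strict ranking of the consequences. Section 2 determines exactly which sets of utility functions can be singled out by finitely many observations together with the comparative hypothesis. Section 3 applies the construction to testing. A test by linear programming exists if one choice of the first decision maker is observed, or if one of his utilities is unknown. In both cases the problem becomes NP-hard when 'one' is replaced by 'two'. Section 4 concludes.

## 2. The universality theorem

Let $\mathcal C=\{c_0<\dots<c_n\}$, $n\ge1$, be a ranked set of consequences. Decision makers $T^1$ and $T^2$ have von Neumann–Morgenstern utility functions $u$ and $v$, always taken to be strictly increasing. Their *increments* are
$$a_i=u(c_i)-u(c_{i-1}),\qquad b_i=v(c_i)-v(c_{i-1}).$$
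The numbers $b_i/a_i$ are the *slopes*. By $[c,c']$ we denote the fifty-fifty lottery on $c$ and $c'$.

**Definition 1.** $T^1$ is *more risk averse* than $T^2$, and $(u,v)$ is an *MRA pair*, if $T^2$ weakly prefers a lottery to a sure consequence whenever $T^1$ does.

This definition is due to Yaari (1969). Peters and Wakker (1986, Theorem 2), extending Pratt (1964), show that it holds if and only if $v=\psi\circ u$ for a non-decreasing $\psi$ that is convex on $u(\mathcal C)$; see also Curello, Sinander and Whitmeyer (2025). In our notation this says
$$b_1/a_1\le b_2/a_2\le\dots\le b_n/a_n. \tag{1}$$

**Definition 2.** An *observation* of $T^k$ is a statement $l\succ l'$, $l\succsim l'$ or $l\sim l'$ about his preferences, where the lotteries $l,l'$ have rational probabilities. The relation symbol is its *type*. It is *elementary* if it compares a sure consequence $c$ with a lottery $[c',c'']$, where $c'<c<c''$. A *data set* consists of $\mathcal C$ and finitely many observations of each decision maker. A *solution* is an MRA pair that agrees with all the observations.

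For a single decision maker, agreement with finitely many observations is a matter of linear inequalities [see Fishburn (1975)]. For two decision makers, the closest work is Heufer (2014). He gives a revealed preference version of Yaari's comparison for portfolio choices, without assuming expected utility. We know of no earlier description of the solution sets in Definition 2, or of the complexity of deciding whether they are empty.

A *gap* is a pair of consequences $c<c'$. Its *size* to $T^k$ is the difference of his utilities for $c'$ and $c$. Up to a positive factor, an observation is the same thing as a homogeneous linear relation, with rational coefficients, between sizes of gaps.

We *enlarge* a data set by adding consequences above the best one, and adding observations. The enlargement *imposes* a condition if the restrictions of its solutions are exactly the old solutions that satisfy the condition. Two facts will be used repeatedly. First, a restriction of an MRA pair is an MRA pair. Second, if one member of an MRA pair is continued increasingly to new consequences at the top, then the other can be continued so that (1) holds, by repeating the last slope.

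The first lemma rests on Ramsey's (1931) idea of comparing utility differences through fifty-fifty lotteries. The additional point is that the rank of every auxiliary consequence must be fixed in advance.

**Lemma 1.** *Any observation of $T^k$ can be imposed by elementary observations of $T^k$ of the same type. The enlargement can be computed in polynomial time.*

*Proof.* All utilities below are those of $T^k$. The other utility function is continued by repeating the last slope. Let $R$ be one of $=,\ge,>,\le,<$.

We first show how to compare two gaps whose upper ends differ. Let their ends have utilities $x<x'$ and $y<y'$, with $x'<y'$. Let $z$ be the utility of the best consequence so far. Add three consequences, with utilities $z_1<z_2<z_3$, and the elementary observations
$$x'+z_2\ R\ 2z,\qquad 2z\ R\ x+z_3,\qquad y+z_3\ R\ 2z_1,\qquad 2z_1\ R\ y'+z_2. \tag{2}$$
Their sum gives $x'-x\ R\ y'-y$. Conversely, suppose that this relation holds, and put
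$$z_1=z+\tfrac12(y'-x')+\epsilon,\qquad z_2=2z-x'+\epsilon,\qquad z_3=2z-x-\epsilon .$$
For $\epsilon=0$ the new increments are
$$\tfrac12(y'-x'),\qquad z-\tfrac12(x'+y'),\qquad x'-x, \tag{3}$$
and these are positive. In (2), the left sides minus the right sides are $\epsilon$, $\epsilon$, $(x'-x)-(y'-y)-3\epsilon$, and $\epsilon$. So we take $\epsilon=0$ if $R$ is not strict, and otherwise a small $\epsilon$ of the appropriate sign.

Next we add two gaps, possibly identical, of sizes $g$ and $h$. Put two new consequences on top, with increments $g'$ and $h'$. Then impose $g\ R\ g'$ and $h\ R\ h'$ by (2). This produces a gap of size $s=g'+h'$ for which $g+h\ R\ s$ is forced. We can take $g',h'$ equal to $g,h$ if $R$ is not strict, and arbitrarily close to them otherwise.

Now write the given observation as $X\ R\ Y$, where $X$ and $Y$ are integer combinations of the original increments. Adding the same terms to both sides, we make all coefficients at least 2. By repeated doubling and adding, polynomially many steps produce a gap of size $s_X$ with $X\ R\ s_X$. After that, using the reverse of $R$, we produce a gap of size $s_Y$ with $s_Y\ R\ Y$. Its upper end is the higher of the two, so (2) can impose $s_X\ R\ s_Y$.

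Together these relations imply $X\ R\ Y$. Conversely, if $X\ R\ Y$, they can all be met by taking $s_X,s_Y$ equal to $X,Y$, or sufficiently close to them in the strict case. Q.E.D.

The second lemma supplies the non-linearity. In it $T^1$ turns down a small gamble and accepts a large one. That concavity links such choices is familiar from Rabin (2000). Here the link is used to restrict the *other* decision maker.

**Lemma 2.** *Let $w,x,y,z$ be the sizes to $T^2$ of four gaps, not necessarily distinct. Each of the conditions $wx\le yz$ and $wx<yz$ can be imposed with four new consequences, four observations of $T^2$, and two elementary observations of $T^1$. All six observations are indifferences for the first condition, and strict for the second.*

*Proof.* Let $R$ be $=$ for the first condition and $>$ for the second. Add $d_1<\dots<d_4$ above the best consequence $d_0$. Denote the new increments of $u$ by $\alpha_i$, and those of $v$ by $\beta_i$. The observations of $T^1$ compare $d_2$ with $[d_1,d_3]$ and with $[d_0,d_4]$:
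$$\alpha_2\ R\ \alpha_3,\qquad \alpha_3+\alpha_4\ R\ \alpha_1+\alpha_2. \tag{4}$$
Those of $T^2$ are
$$\beta_1\ R\ w,\qquad z\ R\ \beta_2,\qquad \beta_3\ R\ x+z,\qquad y+w\ R\ \beta_4. \tag{5}$$

In a solution, (4) gives $\alpha_3\le\alpha_2$ and $\alpha_1\le\alpha_4$. With (1) we obtain
$$\beta_1/\beta_2\le\alpha_1/\alpha_2\le\alpha_4/\alpha_3\le\beta_4/\beta_3. \tag{6}$$
Hence $w(x+z)\le\beta_1\beta_3\le\beta_2\beta_4\le z(y+w)$, and the outer inequalities are strict if (5) is strict. Cancelling $wz$ gives the condition.

Conversely, take an old solution that satisfies the condition. If $R$ is $=$, let $(\beta_1,\dots,\beta_4)=(w,z,x+z,y+w)$. If $R$ is $>$, take a sufficiently close vector that satisfies (5). Then $\beta_2<\beta_3$ and $\beta_1\beta_3\le\beta_2\beta_4$, the latter strictly if $R$ is $>$. Put $\rho=\beta_1/\beta_2$ and
$$(\alpha_1,\dots,\alpha_4)=\delta\,(\rho,\ 1,\ 1-\epsilon,\ \rho+2\epsilon), \tag{7}$$
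with $\epsilon=0$ if $R$ is $=$, and $\epsilon>0$ small otherwise. Then (4) holds. The new slopes, multiplied by $\delta$, are
$$\beta_2,\qquad \beta_2,\qquad \beta_3/(1-\epsilon),\qquad \beta_4/(\rho+2\epsilon).$$
They are non-decreasing. For small $\delta>0$ the new slopes also exceed the last old one. Q.E.D.

Call a utility function on $\mathcal C$ *normalized* if it is 0 at $c_0$ and 1 at $c_n$. Given a data set on a ranked set containing $\mathcal C$, restrict all its solutions to $\mathcal C$ and normalize them. The resulting set of pairs is its *identified set* on $\mathcal C$.

A set is *semialgebraic over* $\mathbb Q$ if it is a finite union of sets, each defined by finitely many conditions $P=0$ or $P>0$, where the $P$ are polynomials with integer coefficients. By Tarski (1951), projections of such sets are again of this kind.

**Theorem 1 (universality theorem).** *For a set $S$ of pairs of normalized utility functions on $\mathcal C$, the following are equivalent:*

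(i) *$S$ is the identified set of some data set.*

(ii) *$S$ is the identified set of a data set containing only elementary indifferences.*

(iii) *$S$ consists of MRA pairs and is semialgebraic over $\mathbb Q$.*

*Proof.* Clearly (ii) implies (i). By (1) and Tarski's theorem, (i) implies (iii). So assume (iii), and start from $\mathcal C$ without observations.

First we copy $u$ into $v$. Add $c_{n+1}<\dots<c_{2n+1}$. Give $T^1$ the indifferences $a_{n+i}=a_i$ for $i=1,\dots,n$. Give both decision makers the indifference $c_{2n}\sim[c_n,c_{2n+1}]$. In a solution, the last slope then equals an average, with positive weights, of the other new slopes. By (1), all new slopes are therefore equal. Conversely, every MRA pair on $\mathcal C$ extends to a solution, with all new slopes equal to $b_n/a_n$.

In every solution, $(b_{n+1},\dots,b_{2n})$ is now proportional to $(a_1,\dots,a_n)$. Membership of the normalized restriction in $S$ is thus a condition on the ratios $b_i/b_1$, $i\le 2n$, and this condition is semialgebraic over $\mathbb Q$. It remains to impose it.

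Replace each inequality $P>0$ by $P\xi^2-1=0$, with a new real unknown $\xi$. Combine conjunctions by sums of squares, and disjunctions by products. Write each $\xi$ as a difference of two positive unknowns. The condition now says that one polynomial equation can be solved in additional positive unknowns. Build up its monomials one multiplication at a time, with a further positive unknown for each product. We obtain one linear equation, and finitely many equations of the form $wx=y\cdot1$.

For each additional unknown put a consequence on top, and let the unknown be the corresponding increment of $v$ divided by $b_1$. These ratios can take arbitrary positive values. After multiplication by $b_1$, the linear equation is an indifference of $T^2$. After multiplication by $b_1^2$, each product equation is a pair of weak inequalities, which Lemma 2 imposes by indifferences. The identified set is now $S$.

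Finally, delete the non-elementary indifferences and impose them again by Lemma 1. Q.E.D.

Theorems of this kind originate with Mnëv (1988), for point configurations. Datta (2003) proved one for Nash equilibria. Without hypothesis (1), an identified set would be defined by rational linear relations. It would be convex, and would contain a rational point if non-empty. With (1), certainty equivalents of fifty-fifty lotteries suffice to destroy both properties.

**Corollary 1.** *For every algebraic number $p\in(0,1)$ there is a data set of elementary indifferences that has solutions, in all of which both decision makers are indifferent between $c_1$ and the lottery giving $c_2$ with probability $p$ and $c_0$ otherwise.*

*Proof.* Take $n=2$, and let $S$ be the single pair with $u(c_1)=v(c_1)=p$. It is defined over $\mathbb Q$ by the minimal polynomial of $p$ and an isolating interval. Q.E.D.

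**Example 1.** Take seven consequences. Let $T^1$ report $a_1=a_3=a_4=a_6$ and $a_2=a_5$. Let $T^2$ report $b_1=b_3=b_5/2$ and $b_2=b_4=b_6$. Up to scale, the increments are $(1,x,1,1,x,1)$ and $(1,y,1,y,2,y)$. The slopes are $1,\ y/x,\ 1,\ y,\ 2/x,\ y$. So $T^1$ is more risk averse than $T^2$ exactly when $x=y=\sqrt2$.

## 3. An application to testing

The *comparison problem* asks whether a given data set has a solution. Numbers are written in binary. The class $\exists\mathbb R$ consists of the problems that reduce in polynomial time to real solvability of systems of polynomial equations and inequalities with integer coefficients. It contains NP. For the facts about linear inequalities and polytopes used below, see Schrijver (1986). Hardness results are known for other revealed preference problems, such as separability [Echenique (2014)].

A *strict system* is a finite list of inequalities in positive unknowns. Each is either a strict linear inequality with rational coefficients, constants allowed, or a *product inequality* $wx<yz$, in which every factor is an unknown or 1.

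**Lemma 3.** *From a strict system with $q$ product inequalities one can construct, in polynomial time, a data set that has a solution if and only if the system has one. All its observations are strict and elementary, and exactly $2q$ of them belong to $T^1$.*

*Let this data set have $n+1$ consequences. If the system has a solution with all unknowns in $[1/M,M]$, where $M\ge1$, then the data set has a solution with $b_i/b_j\le K:=12^nM^2$ for all $i,j$.*

*Proof.* For $m$ unknowns start with $m+2$ consequences, and represent the unknowns by $b_2/b_1,\dots,b_{m+1}/b_1$. The linear inequalities become strict observations of $T^2$. Impose the product inequalities by Lemma 2. Then replace all observations of $T^2$ by elementary ones, using Lemma 1.

For the last claim, consider the sum of the increments of $v$ divided by the smallest increment. Initially this ratio is at most $(m+1)M^2$. Apart from an arbitrarily small perturbation, each increment added in the proofs of Lemmas 1 and 2 is the size of an earlier gap, a sum of two such sizes, or one of the numbers (3). It can therefore be taken between one third of the smallest earlier increment and three times the sum of the earlier increments. So each new consequence multiplies the ratio by at most 12. Q.E.D.

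**Theorem 2.** *Let the number of observations of $T^2$ be unrestricted. The comparison problem is*

(i) *solvable in polynomial time if $T^1$ has at most one observation;*

(ii) *NP-complete if $T^1$ has at most $r$ observations, for every fixed $r\ge2$;*

(iii) *$\exists\mathbb R$-complete if the number of observations of $T^1$ is unrestricted.*

*Hardness in* (ii) *and* (iii) *holds already when all observations are strict and elementary. Everything remains true if the consequences are given integer amounts of money and $u,v$ are required to be concave.*

*Proof.* We begin with the upper bounds. Membership in $\exists\mathbb R$ is clear from (1). Suppose $T^1$ has $r$ observations, and scale $u$ so that $a_n=b_n$. For a given positive vector $b$, condition (1) says that
$$a_i=b_i\Big(1+\sum_{j=i}^{n-1}\lambda_j\Big)\qquad\text{for some }\lambda_1,\dots,\lambda_{n-1}\ge0 .$$
The observations of $T^1$ restrict the signs of the components of a vector $\sum_i a_ie_i$, with given $e_i\in\mathbb Q^r$. Put $E_j(b)=\sum_{i\le j}b_ie_i$. Then this vector equals
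$$E_n(b)+\sum_{j<n}\lambda_jE_j(b). \tag{8}$$
By Carathéodory's theorem for cones we may assume, without changing (8), that $\lambda_j=0$ outside a set $J$ of at most $r$ indices.

Let $r=1$. Whether a suitable $\lambda_j\ge0$ exists depends only on the signs of the two numbers $E_n(b)$ and $E_j(b)$. Trying all $j$ and all sign patterns gives $O(n)$ systems of weak and strict linear inequalities in $b$. This proves (i).

Now let $r$ be any fixed number. Let $B$ be the polytope of all $(b,\epsilon)$ such that $\sum b_i=1$, $0\le\epsilon\le b_i$ for all $i$, the non-strict observations of $T^2$ hold, and the expected utility difference in each of his strict observations is at least $\epsilon$. The increment vectors with sum 1 that agree with his observations are those occurring in $B$ with $\epsilon>0$.

Given $J$, all that matters about a point of $B$ is its image under the linear map
$$(b,\epsilon)\mapsto\big(\epsilon,(E_j(b))_{j\in J\cup\{n\}}\big).$$
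By Carathéodory's theorem, some convex combination of at most $r(r+1)+2$ vertices of $B$ has the same image. Take $J$ and these vertices as a certificate. It has polynomial length.

To check the certificate, verify that the points lie in $B$. Then decide whether there are convex weights and numbers $\lambda_j\ge0$, $j\in J$, that give $\epsilon>0$ and the required signs in (8). For fixed $r$ this question has one of finitely many forms, with the input entering only through a bounded number of coefficients. Tarski's theorem turns each form into a fixed list of polynomial sign tests on those coefficients. Hence the problem is in NP.

For hardness in (ii) we reduce from 3-SAT. The device of forcing many variables towards 0 or 1 by a single quadratic inequality with geometric weights comes from Pardalos and Vavasis (1991) and Matsui (1996). Given a formula with $m$ variables, take positive unknowns $x_i$ ($i\le m$), $y_{ij}$ ($i<j\le m$), $\sigma$ and $\tau$. Abbreviate
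$$t=\sum_i4^{-i}x_i,\qquad s=\sum_i16^{-i}x_i+2\sum_{i<j}4^{-i-j}y_{ij},\qquad \gamma=16^{-m-1}.$$
Require
$$x_i<1,\qquad y_{ij}>x_i+x_j-1,\qquad \sigma>s-\gamma,\qquad \tau<t,\qquad \sigma\cdot1<\tau\cdot\tau. \tag{9}$$
Give the $i$th variable the value $x_i$, and its negation the value $1-x_i$. Require also that the three values in each clause have sum greater than $3/4$. This is a strict system with one product inequality.

Suppose the system has a solution. For $i<j$,
$$x_ix_j-y_{ij}\le\min\{x_ix_j,\ (1-x_i)(1-x_j)\}\le x_i(1-x_i).$$
The last step follows by distinguishing $x_j\le1-x_i$ from $x_j>1-x_i$. Since $2\sum_{j>i}4^{-i-j}\le\frac23\,16^{-i}$, we get
$$\gamma>s-t^2=\sum_i16^{-i}x_i(1-x_i)-2\sum_{i<j}4^{-i-j}(x_ix_j-y_{ij})\ge\tfrac13\sum_i16^{-i}x_i(1-x_i).$$
So $x_i(1-x_i)<3/16$, that is, $x_i<1/4$ or $x_i>3/4$. Every clause contains a literal of value above $1/4$, hence above $3/4$. Rounding the $x_i$ therefore satisfies the formula.

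Conversely, take a satisfying assignment. Put $x_i=1-\gamma$ for true variables, $x_i=\gamma$ for false ones, and $y_{ij}=x_ix_j$. Then $s-t^2<\gamma$ and $t\ge\gamma/4$. Taking $\tau$ just below $t$, and $\sigma$ just below $\tau^2$, gives a solution with all unknowns in $[\gamma^3,1]$. Lemma 3 with $q=1$ completes the proof of (ii).

For (iii) we use the following theorem of Mnëv (1988) and Shor (1991); see Matoušek (2014) for an exposition. Given an orientation, clockwise or counterclockwise, for every triple from $\{1,\dots,m\}$, it is $\exists\mathbb R$-complete to decide whether there are points $(x_i,y_i)$ in the plane with these orientations.

By translation and scaling, the points may be taken in $(1,2)^2$. Introduce positive unknowns $x_i,y_i,p_{ij},q_{ij}$, and require $p_{ij}\cdot1<x_iy_j$ and $x_iy_j<q_{ij}\cdot1$. For every ordered triple $(i,j,k)$ that is to be counterclockwise, require
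$$p_{ij}+p_{jk}+p_{ki}>q_{ji}+q_{kj}+q_{ik}.$$
These inequalities imply $x_iy_j+x_jy_k+x_ky_i>x_jy_i+x_ky_j+x_iy_k$, which is the prescribed orientation. Conversely, given suitable points, take $p_{ij}$ just below and $q_{ij}$ just above $x_iy_j$. This gives a solution with all unknowns in $[1,4]$. Lemma 3 now yields (iii).

It remains to treat money. Concavity of $v$ amounts to additional observations of $T^2$, and together with (1) it implies concavity of $u$. So the upper bounds persist. For hardness, apply the last claim of Lemma 3, with $M=\gamma^{-3}$ or $M=4$, and let $c_i$ be the amount $K^i$. These amounts have polynomial length. If there is a solution, then there is one with $b_{i+1}\le Kb_i$ for all $i$, and in it $v$ is concave. Q.E.D.

In the hard instances of (ii), $T^1$ rejects one gamble and accepts another, against the same sure consequence. Both kinds of choice are needed. If all his observations prefer a lottery, weakly or strictly, to a sure consequence, then by Jensen's inequality $v$ must agree with them too, and we may take $u=v$. If all prefer a sure consequence to a lottery, take $a_i=\delta^i$ with $\delta>0$ small. This agrees with each such observation that can be satisfied at all, and it gives (1) for any given $v$. In both cases linear programming decides the problem.

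Theorem 2 starts from knowing almost nothing about $T^1$. The next theorem starts from knowing almost everything.

**Theorem 3.** *Suppose that, in addition to the data set, rational values of $u$ are prescribed at all but $k$ consequences. The comparison problem is solvable in polynomial time for $k\le1$, and is NP-hard for $k=2$.*

*Proof.* For $k=0$, (1) is linear in $v$. Let $k=1$. We may assume $n\ge2$, since otherwise (1) is void. The ranking and the observations of $T^1$ confine the unknown value $t$ to an interval $I$, which we may assume non-empty.

The restriction of $(u,v)$ to the other consequences must be an MRA pair, and this is a linear condition on $v$. If it holds, some real $t$ satisfies (1): interpolate or extrapolate $u$ linearly as a function of $v$. At most three of the inequalities $b_ia_{i+1}\le b_{i+1}a_i$ involve $t$. Each confines $t$ to a half-line whose direction does not depend on $v$.

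Finitely many intervals that meet pairwise have a common point. So a suitable $t\in I$ exists if and only if each of these half-lines meets $I$. This again is linear in $v$: substitute the relevant endpoint of $I$, making the inequality strict if that endpoint is excluded, and dropping it if the endpoint is infinite.

For $k=2$, take the data set built from (9), with $K$ as in Lemma 3 for $M=\gamma^{-3}$. Let the four increments from Lemma 2 have indices $h+1,\dots,h+4$. Delete the two observations of $T^1$. Prescribe $u$ everywhere except at $d_1$ and $d_3$, by
$$u(c_0)=0,\qquad a_i=K^{-i}\ \ (i\le h\text{ or }i\ge h+5),\qquad \alpha_1+\alpha_2=\alpha_3+\alpha_4=K^{-h-1}.$$
Add the single observation $d_2\sim[d_1,d_3]$ of $T^1$. Then (6) still holds in every solution, and (5) is still strict. So a solution yields a satisfying assignment as before.

Conversely, given a satisfying assignment, take the $v$ constructed in Lemma 3. Choose the $\alpha_i$ by (7), with $\epsilon=0$ and $\delta(1+\rho)=K^{-h-1}$. The four corresponding slopes are non-decreasing. Moreover $\alpha_1\le K^{-h-1}$, and $\rho\ge1/K$ gives $\alpha_4\ge K^{-h-3}$. Hence at every other junction $a_i/a_{i+1}\ge K\ge b_i/b_{i+1}$, and (1) follows. Q.E.D.

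One might hope to escape these results by tolerating moderate violations of (1). The ratio $b_i/b_{i+1}$ gives the odds of winning at which $T^2$ is just willing to exchange $c_i$ for a lottery on $c_{i-1}$ and $c_{i+1}$. By (1), he never requires better odds than $T^1$ does. Allowing him to require $L$ times better odds does not help.

**Theorem 4.** *Fix any integer $L\ge1$. For data sets with arbitrarily many strict elementary observations, it is NP-hard to distinguish between the following cases:*

(i) *There is a solution.*

(ii) *Every pair of utility functions that agrees with the observations has $b_i/b_{i+1}>L\,a_i/a_{i+1}$ for some $i$.*

*Proof.* Given a 3-SAT formula, take positive unknowns $w_j$ for the $j$th variable, $x_j$ for its negation, and one further positive unknown $z$. Require
$$w_j<2,\qquad z<1/(27L^2),\qquad w_jx_j<1\cdot z,$$
and require the three unknowns of each clause to have sum greater than 1. Apply Lemma 3.

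If the formula is satisfiable, choose any admissible $z$. Give true literals the value $3/2$ and false ones the value $z/2$. This solves the system, so (i) holds.

Now suppose that (ii) fails for some pair. The linear inequalities and (5) follow from the elementary observations alone. The argument for (6) gives $\beta_1\beta_3\le L^2\beta_2\beta_4$ for each product inequality. Hence
$$w_jx_j<w_j(x_j+z)<L^2z(1+w_j)<1/9.$$
So at most one of $w_j,x_j$ exceeds $1/3$, while each clause contains a literal whose unknown exceeds $1/3$. The formula is therefore satisfiable. Q.E.D.

## 4. Conclusion

The criterion of Peters and Wakker gives a linear test when one of the two utility functions is known. Such a test survives one unknown utility of $T^1$, and there is also one for a single observed choice of $T^1$. Unless P = NP, no polynomial-time test exists for two of either. Unless NP = coNP, the solvable data sets cannot even be characterized by conditions whose violations always have short, efficiently checkable witnesses. Theorem 1 needs no complexity assumption: it shows that the comparative hypothesis can generate every restriction that Tarski's theorem leaves possible.

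These are worst-case results. They use many consequences, and they take the observed choices to be free of error.
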